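# Multiple-Instance Regression Is Efficiently Learnable under Any Random Utility Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple-instance regression, each example is a bag of $L$ feature vectors, labeled by a linear function of one hidden member. The problem is NP-hard in general, and known efficient algorithms rely on a specific model of how that member is chosen. We give a polynomial-time algorithm for independent instances in which the hidden member maximizes an arbitrary, unknown, possibly random score. The instance distributions are also unknown. They need only a second moment and a bounded density along the true regressor. The algorithm tolerates inverse-polynomial label errors, and as a consequence it learns a hard attention head with an arbitrary attention matrix. We also show that some restriction on the selection is needed. If the choice may depend on the whole bag in an arbitrary way, statistical query algorithms require super-polynomial resources, even for Gaussian instances and exact labels.

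## 1 Introduction

Labels are often attached to a collection of objects although only one object is responsible for them. The activity of a molecule is set by one of its conformations, and the output of a hard attention head is set by one of its tokens. Dietterich et al. (1997) formalized this situation for binary labels. Ray and Page (2001) introduced its real-valued version, *multiple-instance regression*, where the label of a bag is a linear function of an unobserved *primary instance*. They proved that fitting the model is NP-hard and proposed an EM heuristic. Chauhan et al. (2024) showed that it is also hard to approximate.

For binary labels, hardness largely disappears when the instances of a bag are independent. Blum and Kalai (1998) proved that every class learnable by statistical queries is then learnable from bags, under any instance distribution. For regression, the available guarantees concern particular selection rules. Gupta and Saket (2025) give an efficient learner for Gaussian bags whose primary instance is uniformly random. Wang et al. (2026) treat max pooling of Gaussian instances, and Levien (2026) studies EM iterations for a model with separate query and value directions. Appendix D discusses other related work.

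In applications, however, the mechanism that makes an instance primary is usually as unknown as the regressor. These works leave open whether independence makes the problem tractable in that case. To our knowledge, no algorithm polynomial in both the dimension and the bag size was known, even for Gaussian instances and exact labels.

**Contributions.** We answer this question in both directions.

- If the selection follows a *random utility model*, the regressor can be learned in polynomial time (Theorem 3). The algorithm knows neither the utility nor the instance distributions, and it never estimates the utility.
- For unrestricted selection rules, independence is not enough. We construct a rule for Gaussian bags that forces statistical query algorithms to use $2^{\Omega(d)}$ queries or tolerance $2^{-\Omega(\min(d,L^{1/10}))}$ (Theorem 6).

The algorithm rests on a conservation law. Given the label, an instance has excess mass near a hyperplane and a deficit of unknown shape elsewhere, and the two have the same size on average. For a suitable logarithmic objective, such a deficit can only help gradient descent.

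**Organization.** Section 2 defines the task and gives examples. Section 3 builds the objective, and Section 4 states the learning guarantees. Section 5 contains the lower bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2 Multiple-instance regression task

### 2.1 Statistical setting

A bag consists of $L\ge2$ random instances $X_1,\dots,X_L\in\mathbb R^d$. Its label is
$$Y=\langle v^\star,X_J\rangle,$$
where $v^\star$ is unknown and $J\in\{1,\dots,L\}$ is hidden. The learner sees independent copies of $(X_1,\dots,X_L,Y)$. We call $Z_j=\langle v^\star,X_j\rangle$ the *value* of instance $j$, and write $\mu_j$ for the law of $X_j$.

**Assumption 1 (random utility).** There is a random element $C$ such that $C,X_1,\dots,X_L$ are independent, and there are measurable functions $s_j$ such that
$$J=\arg\max_j\ s_j(X_j,C).$$
Ties are broken by an order on the indices that depends only on $C$.

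**Assumption 2 (scale).** We have $\|v^\star\|\le1$ and $\mathbb E\|X_j\|^2\le1$, and each $Z_j$ has a density bounded by a known number $K\ge1$.

The context $C$ need not be observed. The functions $s_j$ are unknown and arbitrarily complex. The laws $\mu_j$ are unknown, may differ from each other, and may be singular, since only one projection of each must have a density. An isotropic log-concave vector divided by $\sqrt d$ satisfies Assumption 2 with $K=\sqrt d$, for every unit $v^\star$ (Lovász and Vempala, 2007, Lemma 5.5).

Instances that are never selected carry no label information. We therefore measure the error of an estimate $\hat v$ on the primary instance of a fresh bag, through $\langle\hat v-v^\star,X_J\rangle$. Corollary 4 converts this into parameter recovery.

A first attempt would be to regress $Y$ on the sum of the instances. Up to scaling, this works for centered i.i.d. instances when $J$ is independent of the bag. In general it is biased, because the selection distorts both the winning instance and the losing ones. One could instead treat the pairs $(X_j,Y)$ as a regression sample with a fraction $1/L$ of inliers. General algorithms for that problem take time $d^{\mathrm{poly}(L)}$.

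### 2.2 Examples of selection rules

Assumption 1 is the standard model of rational random choice (Block and Marschak, 1960). It includes the following rules.

- **Uniform selection.** The scores are i.i.d. uniform variables stored in $C$.
- **Max pooling.** The score is $\langle v^\star,x\rangle$.
- **Proximity to a concept.** The score is $-\|x-C\|$, where $C$ is a fixed point or is redrawn for each bag.
- **Softmax sampling.** The index $j$ is chosen with probability proportional to $e^{g(X_j)}$, for any function $g$. The scores are $g(X_j)$ plus independent Gumbel variables.
- **Hard attention.** The score is $C^\top\Theta x$, where $C$ is a query token.

## 3 A filter to locate the primary instance

Let $A$ be a subset of the unit ball on which the regressor is not yet known. We look for a test that occasionally points to an instance in $A$, and that is almost always right that this instance is primary. We build it in three steps.

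Partition $[-1,1]$ into $N$ intervals of length $2\lambda$, where $\lambda=1/N$. We call them *cells*. Fix a position $j$ and a cell $B$ with center $t$. For a measure $\nu$, write $\nu(f)=\int f\,d\nu$.

**Step 1: Removing one instance.** Let $Y_j'$ be the value of the best-scoring instance other than $j$. This variable is independent of $X_j$, and it equals $Y$ unless $j$ wins. Define three measures on $\mathbb R^d$ and a scalar by
$$
\begin{aligned}
P(f)&=N\,\mathbb E\big[f(X_j)\mathbf 1\{Y\in B\}\big],\\
W(f)&=N\,\mathbb E\big[f(X_j)\mathbf 1\{J=j,\ Z_j\in B\}\big],\\
R(f)&=N\,\mathbb E\big[f(X_j)\mathbf 1\{J=j,\ Y_j'\in B\}\big],\\
c^\star&=N\,\mathbb P(Y_j'\in B).
\end{aligned}
$$
They depend on $(j,B)$, which we leave implicit. Integrals against $P$ and $\mu_j$ can be estimated from data, whereas $W$, $R$ and $c^\star$ are hidden.

**Lemma 1.** *Under Assumptions 1 and 2,*
$$P=c^\star\mu_j+W-R,\qquad 0\le P-W\le c^\star\mu_j .$$
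*Moreover, $c^\star\le2KL$ and $P(\mathbb R^d)\le2KL$.*

The excess $W$ lives on the slab $|\langle v^\star,x\rangle-t|\le\lambda$. The shape of the deficit $R$ is unknown. However, $W$ sorts the winners by their own value, and $R$ sorts the same winners by the value of the runner-up. Averaged over cells, $R(A)$ therefore cannot exceed $W(A)$.

**Step 2: A logarithmic objective.** Write $\tilde x=(x,1)$, and let
$$\mathcal M=\{M\in\mathbb R^{(d+1)\times(d+1)}:M\succeq0,\ \operatorname{tr}M\le2\},\qquad q_M(x)=\tilde x^\top M\tilde x+\lambda^2 .$$
The slab is represented by $M^\star=(v^\star,-t)(v^\star,-t)^\top\in\mathcal M$, for which
$$q^\star(x):=q_{M^\star}(x)=(\langle v^\star,x\rangle-t)^2+\lambda^2 .$$
Consider the function $M\mapsto(P-c^\star\mu_j)(\mathbf 1_A\log q_M)$. By Lemma 1, its derivative in the direction $M^\star-M$ is
$$W(\mathbf 1_Aq^\star/q_M)-R(\mathbf 1_Aq^\star/q_M)-\big(W(A)-R(A)\big).$$
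The second term is nonpositive whatever the shape of $R$. The third is nonpositive in a suitable cell. The first is tiny unless $q_M$ is already small on a noticeable part of $W$. So, although the function is not convex, its negative gradient points toward $M^\star$ until $M$ has located some winners.

**Step 3: The final objective.** We replace $c^\star$ by a guess $c$. We also add a penalty that prevents $q_M$ from being small on a set containing many losers. With
$$\omega_M=\mathbf 1_A\,\lambda^2/q_M\in[0,1],$$
define
$$F(M)=(P-c\mu_j)(\mathbf 1_A\log q_M)+\theta\,\mu_j(\omega_M),\qquad H(M)=2P(\omega_M)-\theta\,\mu_j(\omega_M).$$
We descend on $F$ and stop when $H$ is noticeably positive. The triple $(j,B,\omega_M)$ is then our *filter*. A bag *passes* it with probability $\mathbf 1\{Y\in B\}\,\omega_M(X_j)$.

**Connection to subspace recovery.** The logarithm of a quadratic form is the data term of Tyler's (1987) estimator. That estimator finds a subspace containing a fraction of the data larger than its relative dimension (Zhang, 2016; see also Hardt and Moitra, 2013). For a hyperplane, this requires almost all points to be inliers. Here the inlier fraction is about $1/L$, and the method works because we integrate against a balanced *signed* measure.

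## 4 Gradient descent provably recovers the regressor

Running times count operations on real numbers, with eigendecomposition treated as a polynomial-time primitive. We have not optimized the exponents, which are large.

**Definition 1 (filter search).** Given $A$ and $\varepsilon\in(0,1)$, set
$$\gamma=\frac{\varepsilon^3}{640K^2L^5},\qquad\theta=\frac{6KL}{\varepsilon},\qquad N=\Big\lceil\frac{\pi K\theta}{\gamma}\Big\rceil,\qquad\Gamma=4\theta N^2 .$$
For each position $j$, each cell $B$, and each multiple $c$ of $\gamma$ in $[0,3KL]$, start from $M=0$ and repeat the following $\lceil5\Gamma^2/\gamma^2\rceil$ times.

1. Estimate $H(M)$ within $\gamma$. If the estimate is at least $2\gamma$, return $(j,B,\omega_M)$.
2. Compute a symmetric matrix $\hat G$ with $\|\hat G-\nabla F(M)\|_F\le\gamma/2$. Replace $M$ by the Euclidean projection of $M-\gamma\Gamma^{-2}\hat G$ onto $\mathcal M$.

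If nothing is returned, give up.

Every estimate is the mean of a polynomially bounded function of one labeled bag. By Hoeffding's inequality, polynomially many fresh bags make all estimates accurate with high probability.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold, that $A$ is a measurable subset of the unit ball, and that all estimates in Definition 1 are accurate.*

*(i) Any returned filter satisfies $\mathbb P(\text{pass})\ge\gamma/(2N)$ and $\mathbb P(J\ne j\mid\text{pass})\le\varepsilon$.*

*(ii) If $\mathbb P(X_J\in A)\ge\varepsilon$, the search returns a filter.*

A filter supplies ordinary labeled instances from $A$. We fit them, shrink $A$ to the region that remains uncertain, and repeat. This gives our main result.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1)$. There are algorithms using $\mathrm{poly}(d,L,K,1/\varepsilon,1/\delta)$ bags and time with the following guarantees, each holding with probability at least $1-\delta$.*

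*(i) The first returns $\hat v$ such that*
$$\mathbb P\big(|\langle\hat v-v^\star,X_J\rangle|>\varepsilon\big)\le\varepsilon .$$
*This remains true if every training label is changed arbitrarily by at most $\eta$, for some $\eta=1/\mathrm{poly}(d,L,K,1/\varepsilon,1/\delta)$.*

*(ii) Given exact labels, the second returns $\hat v$ such that $\mathbb P(\langle\hat v,X_J\rangle\ne Y)\le\varepsilon$.*

The bounds do not depend on the scores in any way. When the instances are spread in every direction, the parameter itself is recovered.

**Corollary 4.** *Suppose also that $\langle u,X_j\rangle$ has a density bounded by $K$ for every unit vector $u$ and every $j$, and let $\varepsilon\le1/2$. Then the conclusion of Theorem 3(i) implies $\|\hat v-v^\star\|\le4KL\varepsilon$, and that of Theorem 3(ii) implies $\hat v=v^\star$.*

This covers Gaussian and isotropic log-concave bags under every rule of Section 2.2. Once the regressor is known, the label reveals which instance was selected, so the selection rule can be learned by supervised methods. Here is one example.

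**Corollary 5 (hard attention).** *Let $Q,X_1,\dots,X_L\in\mathbb R^d$ be independent and observed, and let Assumption 2 hold. Suppose that $J=\arg\max_jQ^\top\Theta^\star X_j$ is almost surely unique and that labels are exact. With $\mathrm{poly}(d,L,K,1/\varepsilon,1/\delta)$ examples and operations, and one linear program of polynomial size, one can find with probability at least $1-\delta$ a head $(\hat\Theta,\hat v)$ whose output equals $Y$ with probability at least $1-\varepsilon$.*

No rank, norm, margin or incoherence condition is imposed on $\Theta^\star$.

## 5 Hardness for unrestricted selection rules

We now drop the random utility assumption and keep independence. A *statistical query* algorithm (Kearns, 1998) chooses functions of a labeled bag with values in $[-1,1]$, and receives their expectations up to an adversarial error called the tolerance. The algorithm of Theorem 3(i) is of this kind, with polynomially many queries and inverse-polynomial tolerance.

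**Theorem 6.** *Let $m$ be a sufficiently large odd integer, $d\ge m$ and $L\ge m^{10}$. There is a randomized rule that chooses $J$ from the values $(Z_1,\dots,Z_L)$ and has the following property. Let the instances be i.i.d. $\mathcal N(0,I_d)$, let $v^\star$ be uniform on the unit sphere, and let $Y=Z_J$. For every algorithm making at most $2^{d/100}$ statistical queries of tolerance $2^{-m/200}$, there are valid answers under which it outputs a unit vector $\hat v$ with $|\langle\hat v,v^\star\rangle|>1/4$ with probability at most $2^{-d/100}$.*

After division by $\sqrt d$, these bags satisfy Assumption 2 and the hypothesis of Corollary 4 with $K=\sqrt d$. Only the form of the selection has changed, and the lower bound holds even if the learner knows the rule.

The obstacle is computational, since $d+1$ bags determine $v^\star$ almost surely. To see this, guess a primary instance in each bag and form the square matrix whose rows are the guessed instances followed by the labels. Fix both the guess and the list of true indices. If they differ in some bag, the label entry of that row is Gaussian and independent of all other entries, and its cofactor is almost surely nonzero. There are finitely many such pairs of lists. Hence, almost surely, only the correct guess gives a solvable linear system, and its solution is $v^\star$.

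**The other restrictions.** Two simple examples explain the remaining conditions of Theorem 3.

*The density bound cannot be dropped.* Take $d=1$, instances uniform on $\{-1,1\}$, $v^\star=\pm1$, and max pooling. The label is $1$ under both signs unless all instances coincide. Determining the sign therefore takes $2^{\Omega(L)}$ bags.

*Adversarial label errors must vanish with $L$.* Take standard Gaussian instances, a unit $v^\star$, and the score $-|\langle v^\star,x\rangle|$. For $\eta\le1$, we have $\mathbb P(|Y|>\eta)\le e^{-L\eta/3}$. Errors of size $\eta$ can then set all $n$ labels to zero with probability at least $1-ne^{-L\eta/3}$. Recovering $v^\star$ thus requires $\eta=O(\log(n)/L)$.

## 6 Conclusion

For independent instances, the tractability of multiple-instance regression depends on how the primary instance is chosen. Every random utility rule allows polynomial-time learning, because removing a losing instance leaves the label unchanged. A rule without this property can hide the regressor from statistical queries, even in Gaussian bags.

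Our guarantees cover exact labels and inverse-polynomial errors. We do not know whether independent label noise of constant variance can be handled in the same generality. Finding the best polynomial dependence on $L$ is also open.

# Appendix

**Organization of the Appendix.** Appendix A divides the proof of Theorem 3 into steps. Appendix B proves these steps and the other positive results. Appendix C proves Theorem 6, and Appendix D discusses related models.

**Notation.** Matrices carry the Frobenius inner product. In Appendices A and B, Assumptions 1 and 2 hold and $\gamma,\theta,N,\Gamma$ are as in Definition 1.

## A Outline of the proof of Theorem 3

**Step 1: A favorable cell.** The values of the winner and of the runner-up are rarely very close. Together with the balance between $W$ and $R$, this gives a margin in at least one cell. The margin does not shrink when the cells get finer.

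**Lemma 7.** *If $A$ lies in the unit ball and $\mathbb P(X_J\in A)\ge\varepsilon$, then some pair $(j,B)$ satisfies*
$$W(A)-R(A)+\tfrac15R(\mathbf 1_Aq^\star)\ge8\gamma. \tag{1}$$

**Step 2: Descent toward the hidden slab.** In such a cell, every matrix either passes the stopping test or has a gradient that brings it closer to $M^\star$.

**Lemma 8.** *If $(j,B)$ satisfies (1) and $c\in[c^\star,c^\star+\gamma]$, then for every $M\in\mathcal M$,*
$$\langle\nabla F(M),M-M^\star\rangle\ge6\gamma-H(M).$$

The classical perceptron argument then gives Proposition 2. The algorithm need not recognize the favorable cell, because the stopping test is sound in every cell.

**Step 3: From filters to regression.** Each filter multiplies the determinant of a regularized covariance matrix by a constant, so there are few rounds. This step uses the uncertainty regions of self-aware learning (Li et al., 2011) and the determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011).

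## B Proofs of the main results

### B.1 Proof of Lemma 1

On $\{J\ne j\}$ we have $Y=Y_j'$. Hence
$$\mathbf 1\{Y\in B\}=\mathbf 1\{J=j,Z_j\in B\}+\mathbf 1\{Y_j'\in B\}-\mathbf 1\{J=j,Y_j'\in B\}.$$
Multiply by $Nf(X_j)$ and take expectations. The variable $Y_j'$ is a function of $C$ and $(X_i)_{i\ne j}$, so the middle term gives $c^\star\mu_j(f)$. This proves the identity.

The measure $P-W$ is the contribution of $\{J\ne j\}$ to $P$, so it is nonnegative. It equals $c^\star\mu_j-R\le c^\star\mu_j$.

Finally, each of $Y$ and $Y_j'$ is one of the $Z_i$. Each therefore lies in $B$ with probability at most $\sum_i\mathbb P(Z_i\in B)\le2KL/N$. ∎

### B.2 Proof of Lemma 7

Let $\Delta_{j,B}$ be the left-hand side of (1), and let $Y'=Y_J'$ be the value of the runner-up. If $X_J\in A$, then $|Y|\le1$. Therefore
$$\frac1N\sum_{j,B}\big(W(A)-R(A)\big)=\mathbb P(X_J\in A)-\mathbb P(X_J\in A,|Y'|\le1)=\mathbb P(X_J\in A,|Y'|>1).$$
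If $Y'$ lies in the cell with center $t$, then
$$(Y-Y')^2\le2(Y-t)^2+2\lambda^2=2q^\star(X_J).$$
Combining the two displays,
$$\frac1N\sum_{j,B}\Delta_{j,B}\ge\mathbb E\Big[\mathbf 1_A(X_J)\min\Big(1,\frac{(Y-Y')^2}{10}\Big)\Big].$$

Put $r=\varepsilon/(2KL^2)$. By independence, $\mathbb P(|Z_i-Z_j|\le r)\le2Kr$ for $i\ne j$. A union bound over pairs gives $\mathbb P(|Y-Y'|\le r)\le KL^2r=\varepsilon/2$. The last expectation is thus at least
$$\frac\varepsilon2\cdot\frac{r^2}{10}=\frac{\varepsilon^3}{80K^2L^4}=8L\gamma .$$
There are $LN$ pairs $(j,B)$, so one of them has $\Delta_{j,B}\ge8\gamma$. ∎

### B.3 Proof of Lemma 8

Write $q=q_M$ and $\omega=\omega_M$. Differentiation gives
$$\nabla F(M)=(P-c\mu_j)\Big(\mathbf 1_A\frac{\tilde x\tilde x^\top}{q}\Big)-\theta\,\mu_j\Big(\mathbf 1_A\frac{\lambda^2\tilde x\tilde x^\top}{q^2}\Big). \tag{2}$$
Since $\tilde x^\top(M-M^\star)\tilde x=q-q^\star$, we have $\langle\nabla F(M),M-M^\star\rangle=T_1+T_2$, where
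$$T_1=(P-c\mu_j)\big(\mathbf 1_A(1-q^\star/q)\big),\qquad T_2=\theta\,\mu_j\big(\mathbf 1_A\lambda^2(q^\star-q)/q^2\big).$$

By Lemma 1, $P-c\mu_j=W-R-(c-c^\star)\mu_j$. We bound the three contributions to $T_1$ in turn.

- We have $q^\star\le2\lambda^2$ on the support of $W$, and $W\le P$. The contribution of $W$ is therefore at least $W(A)-2P(\omega)$.
- On the unit ball, $q\le\|\tilde x\|^2\operatorname{tr}M+\lambda^2\le5$. The contribution of $-R$ is therefore at least $-R(A)+\frac15R(\mathbf 1_Aq^\star)$.
- Since $1-q^\star/q\le1$ and $0\le c-c^\star\le\gamma$, the last contribution is at least $-\gamma$.

With (1), this gives $T_1\ge7\gamma-2P(\omega)$.

Convexity of $s\mapsto1/s$ gives $(q^\star-q)/q^2\ge1/q-1/q^\star$. By Assumption 2,
$$\mu_j(\lambda^2/q^\star)\le K\int_{\mathbb R}\frac{\lambda^2}{s^2+\lambda^2}\,ds=\pi K\lambda\le\frac\gamma\theta .$$
Hence $T_2\ge\theta\mu_j(\omega)-\gamma$. Adding the bounds on $T_1$ and $T_2$ proves the lemma. ∎

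### B.4 Proof of Proposition 2

*(i)* A returned filter has $H(M)\ge\gamma$. Writing $\omega=\omega_M$, this implies $P(\omega)\ge\gamma/2$ and $\theta\mu_j(\omega)\le2P(\omega)$. The probability of passing is $P(\omega)/N\ge\gamma/(2N)$. By Lemma 1,
$$\mathbb P(J\ne j\mid\text{pass})=\frac{(P-W)(\omega)}{P(\omega)}\le\frac{2KL\,\mu_j(\omega)}{P(\omega)}\le\frac{4KL}{\theta}\le\varepsilon .$$

*(ii)* Suppose that the search gives up. Consider its run with the pair $(j,B)$ of Lemma 7 and with $c\in[c^\star,c^\star+\gamma]$. Such a $c$ is on the grid because $c^\star\le2KL$.

Every iterate of this run fails the stopping test, so $H(M)<3\gamma$. Since $\|M-M^\star\|_F\le4$, Lemma 8 gives
$$\langle\hat G,M-M^\star\rangle\ge3\gamma-4\cdot\gamma/2=\gamma .$$
On $A$ we have $\|\tilde x\tilde x^\top\|_F\le2$ and $q_M\ge\lambda^2$. By (2) and Lemma 1,
$$\|\hat G\|_F\le2N^2(2KL+3KL+\theta)+\gamma/2\le\Gamma .$$

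Projection onto the convex set $\mathcal M$ does not increase the distance to $M^\star$. Each update therefore decreases $\|M-M^\star\|_F^2$ by at least $2\gamma^2/\Gamma^2-\gamma^2/\Gamma^2=\gamma^2/\Gamma^2$. The total decrease is at least $5$, whereas the initial value is $\|M^\star\|_F^2\le4$. This is a contradiction. ∎

### B.5 Proof of Theorem 3

**Reduction to the unit ball.** Let $\Lambda=\sqrt{2L/\varepsilon}$. By Markov's inequality, $\mathbb P(\|X_J\|>\Lambda)\le L/\Lambda^2=\varepsilon/2$. Divide instances and labels by $\Lambda$, which replaces $K$ by $K\Lambda$, and aim for accuracy $\varepsilon/(2\Lambda)$. All parameters change polynomially. After renaming them, it suffices to bound by $\varepsilon$ the probability that an error occurs *and* $\|X_J\|\le1$.

**Part (i).** Let $T$ be the smallest positive integer such that
$$(3/2)^T>(1+2T^2/\varepsilon^2)^d ,$$
so that $T=O(d\log(2d/\varepsilon))$. Put $\zeta=\varepsilon^2/T$.

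The algorithm collects positive semidefinite matrices $\hat S_1,\dots,\hat S_k$ of size $d+1$, starting with $k=0$. Let $\hat S_i^\circ$ be the upper-left $d\times d$ block of $\hat S_i$, and define
$$\Sigma=\zeta I_d+\sum_{i\le k}\hat S_i^\circ,\qquad A=\{x:\|x\|\le1,\ x^\top\Sigma^{-1}x>1\}.$$
In each of at most $T$ rounds, run the filter search on $A$ with accuracy parameter $\zeta/10$. If it returns $(j,B,\omega)$, and $t$ is the center of $B$, consider
$$S=\mathbb E\big[(X_j,-t)(X_j,-t)^\top\mid\text{pass}\big].$$
Estimate $S$ within $\zeta/(4d)$ in Frobenius norm, and project the estimate onto the positive semidefinite cone to obtain $\hat S_{k+1}$. This needs only inverse-polynomial tolerance, because the probability of passing is inverse-polynomial. When the search gives up, output the minimizer $\hat v$ of
$$\Phi(w)=\zeta\|w\|^2+\sum_{i\le k}(w,1)^\top\hat S_i\,(w,1).$$

First take exact labels, and use enough bags for all estimates to be accurate with probability at least $1-\delta/2$. We work on that event.

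*Number of rounds.* A passing bag has $X_j\in A$, so $\operatorname{tr}(\Sigma^{-1}S^\circ)\ge1$. Since $\|\Sigma^{-1}\|_F\le\sqrt d/\zeta$, it follows that $\operatorname{tr}(\Sigma^{-1}\hat S_{k+1}^\circ)\ge1/2$. For $E\succeq0$ we have $\det(I+E)\ge1+\operatorname{tr}E$, so each successful round multiplies $\det\Sigma$ by at least $3/2$. Each $\hat S_i^\circ$ has operator norm at most $2$. After $k$ successes, we thus have $(3/2)^k\le(1+2k/\zeta)^d$. This fails for $k=T$, so the search gives up with $k\le T-1$. At that time, $\mathbb P(X_J\in A)<\zeta/10\le\varepsilon$ by Proposition 2(ii).

*Accuracy outside $A$.* A passing bag has $|Z_j-t|\le2$, and $|Z_j-t|\le\lambda\le\zeta/10$ if $J=j$. By Proposition 2(i),
$$(v^\star,1)^\top S\,(v^\star,1)=\mathbb E[(Z_j-t)^2\mid\text{pass}]\le\lambda^2+4\zeta/10\le\zeta/2 .$$
The same expression with $\hat S_i$ is at most $\zeta$. Hence $\Phi(v^\star)\le(k+1)\zeta\le\varepsilon^2$. The function $\Phi$ is a nonnegative quadratic with Hessian $2\Sigma$, so
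$$(\hat v-v^\star)^\top\Sigma(\hat v-v^\star)=\Phi(v^\star)-\Phi(\hat v)\le\varepsilon^2 .$$
By Cauchy–Schwarz, $|\langle\hat v-v^\star,x\rangle|\le\varepsilon$ for every $x$ in the unit ball outside $A$. This proves the guarantee for exact labels.

*Label errors.* All rounds use the same cells, and the algorithm reads a label only through the cell that contains it, if any. Let $n$ be a polynomial bound on the number of bags used. The probability that some exact label lies within $\eta$ of a cell endpoint is at most $2n(N+1)KL\eta$. Choose $\eta$ to make this at most $\delta/2$. Outside that event, the errors do not change the execution.

**Part (ii).** Maintain a subspace $V$, initially $\{0\}$, and let $A=\{x\notin V:\|x\|\le1\}$. Run the filter search with accuracy parameter $\min(\varepsilon,\delta/(3d))$. If it returns a filter, draw fresh bags until one passes, record the equation $\langle w,X_j\rangle=Y$, and add $X_j$ to $V$. When the search gives up, output any solution $\hat v$ of the recorded equations.

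Each recorded instance increases $\dim V$, so there are at most $d$ of them. Each of the following events has probability at most $\delta/3$, the last two by Proposition 2(i):

- some estimate is inaccurate;
- the estimates are accurate, but some recorded instance is not primary;
- the estimates are accurate, but some filter sees no passing bag within $\lceil(2N/\gamma)\log(3d/\delta)\rceil$ draws, in which case we abort.

If none occurs, $v^\star$ solves all the equations, so $\hat v-v^\star$ is orthogonal to $V$. Also, $\mathbb P(X_J\in A)<\varepsilon$ by Proposition 2(ii). ∎

### B.6 Proof of Corollary 4

Let $u=\hat v-v^\star$, and suppose that $u\ne0$. Under the conclusion of Theorem 3(i),
$$\frac12\le\mathbb P(|\langle u,X_J\rangle|\le\varepsilon)\le\sum_j\mathbb P(|\langle u,X_j\rangle|\le\varepsilon)\le\frac{2KL\varepsilon}{\|u\|}.$$
Under the conclusion of Theorem 3(ii), $\mathbb P(\langle u,X_J\rangle=0)\ge1/2$. This is impossible, since each $\langle u,X_j\rangle$ has a density. ∎

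### B.7 Proof of Corollary 5

For a matrix $\Theta$, consider the event that $\Theta$ fails to rank instance $J$ strictly first. On $n$ examples, these events are determined by which of at most $nL$ linear forms in $\Theta$ are positive. By Sauer's lemma there are at most $(nL+1)^{d^2}$ patterns, so the class has VC dimension $O(d^2\log(dL))$.

For a class of VC dimension $D$, a sample of size $O((D\log(2/\varepsilon)+\log(2/\delta))/\varepsilon)$ ensures, with probability at least $1-\delta/3$, that every consistent hypothesis has error at most $\varepsilon/2$ (Blumer et al., 1989). Let $n$ be this sample size.

Assumption 1 holds with $C=Q$. Apply Theorem 3(ii) with accuracy $\min(\varepsilon/2,\delta/(3n))$ and failure probability $\delta/3$, then draw $n$ fresh examples. With probability at least $1-\delta/3$, all of them satisfy $\langle\hat v,X_J\rangle=Y$.

Almost surely, no other index $j$ satisfies $\langle\hat v,X_j\rangle=Y$. Indeed, that would give $\langle\hat v,X_j\rangle=Y_j'$, where $Y_j'$ has a density and is independent of $X_j$. We can therefore read off $J$ in all $n$ examples.

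It remains to solve the linear inequalities $Q^\top\hat\Theta(X_J-X_j)\ge1$, over all examples and all $j\ne J$. They are feasible, since a large multiple of $\Theta^\star$ satisfies them. On a fresh example, $\hat\Theta$ and $\hat v$ each err with probability at most $\varepsilon/2$. ∎

## C Proof of Theorem 6

We use the hidden-direction method of Diakonikolas et al. (2017), within the correlation framework of Feldman et al. (2017). The new difficulty is that moments must be matched while the bag stays exactly Gaussian and the label stays equal to one of its values.

Let $n=(m+2)m^8\le L$. The rule uses only the first $n$ values, which form a standard Gaussian vector $z\in\mathbb R^n$. Let $h=m^{-6}$ and $I=[0,h]$. Write $\mathcal N$ for the law of $z$ and $\varphi$ for the standard normal density.

### C.1 A rule that hides all low-degree moments

**Lemma 9.** *There are a randomized selection rule $J=J(z)$ and a random variable $\tilde Y$, uniform on $I$, with the following properties.*

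*(a) $\mathbb P(\tilde Y\ne z_J)\le2^{-m/2}$.*

*(b) $\mathbb E[\psi(z)\mid\tilde Y]=\mathbb E\,\psi(z)$ for every polynomial $\psi$ of degree at most $m$.*

*(c) For almost every $y\in I$, the conditional law $\nu_y$ of $z$ given $\tilde Y=y$ satisfies $\nu_y\le\mathcal N+\sum_{j\le n}\mathcal N(\cdot\mid z_j=y)$.*

*Proof.* We mark two candidate values in $I$ and $m$ auxiliary values. We then choose between the candidates so that the result is independent of the first $m$ power sums.

**Step 1: Marking values.** Write $m=2k+1$. For $i=-k,\dots,k$, let $g_i$ be the probability density proportional to $\exp(-m^4|u-i/k|)$ on the interval $U_i=\{u:|u-i/k|<m^{-3}\}$.

Split the coordinates into $m+2$ blocks of size $m^8$. Assign the uniform density on $I$ to two blocks, and the densities $g_i$ to the others. Each assigned density $g$ is at most $m^6$ and is supported in $[-2,2]$, where $\varphi\ge1/20$. In its block, accept each coordinate $z_j$ independently with probability $g(z_j)/(20m^6\varphi(z_j))$, and mark the first accepted one.

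Some block has no marked coordinate with probability at most $(m+2)e^{-m^2/20}$. Otherwise, condition on the marked positions and on all unmarked values. The marked values $a,b,u_{-k},\dots,u_k$ are then independent, with $a,b$ uniform on $I$ and $u_i\sim g_i$. We keep this conditioning in Steps 2 and 3.

**Step 2: Conditioning on power sums.** Let $p=(p_1,\dots,p_m)$, where $p_r=a^r+b^r+\sum_iu_i^r$. For fixed $(a,b)$, the map $u\mapsto p$ is injective on $\mathcal U=\prod_iU_i$, by Newton's identities and the ordering of the intervals. Its Jacobian is $m!\prod_{i<l}(u_l-u_i)\ne0$. The density of $(a,b,p)$ is therefore proportional to
$$\frac{\prod_ig_i(u_i)}{\prod_{i<l}(u_l-u_i)}, \tag{3}$$
where $u\in\mathcal U$ is the solution associated with $(a,b,p)$. The density is zero if there is no solution.

Call $p$ *good* if it arises from some $(a^\circ,b^\circ,u^\circ)$ with $a^\circ,b^\circ\in I$ and $|u_i^\circ-i/k|\le m^{-3}/2$ for all $i$. By the definition of $g_i$, the vector $p$ is good with probability at least $1-me^{-m/2}$. We claim that, for good $p$, the density (3) is almost constant in $(a,b)\in I^2$.

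Let $\ell_i(s)=\prod_{l\ne i}(s-u_l)/(u_i-u_l)$ be the Lagrange polynomials of the nodes $u\in\mathcal U$, and let $s\in I$. The factors $|s-u_l|$ with $l\ne0$ and the factors $|u_i-u_l|$ equal $|l|/k$ and $|i-l|/k$, respectively, up to relative error $m^{-2}$. For $i\ne0$, the remaining factor satisfies $|s-u_0|\le2m^{-3}\le|i|/k$. Hence, for every $i$,
$$|\ell_i(s)|\le\big(1+O(1/m)\big)\frac{(k!)^2}{(k+i)!\,(k-i)!}\le2 .$$

Now move $(a,b)$ along a segment from $(a^\circ,b^\circ)$ to any point of $I^2$ in unit time, and let $u$ evolve from $u^\circ$ by
$$\dot u_i=-\ell_i(a)\,\dot a-\ell_i(b)\,\dot b .$$
This keeps $p$ constant, because $\sum_iu_i^{r-1}\ell_i(s)=s^{r-1}$ for $1\le r\le m$. Since $|\dot u_i|\le4h<m^{-3}/2$, the solution stays in $\mathcal U$ throughout.

Along this path, the logarithm of the numerator of (3) changes by at most $m\cdot m^4\cdot4h=4/m$. The nodes are at least $1/m$ apart, so the logarithm of the denominator changes by at most $(m^2/2)\cdot m\cdot8h\le4/m$.

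Let $f(a,b)$ be the conditional density of $(a,b)$ given a good $p$, relative to the uniform probability on $I^2$. It is symmetric and has mean one. We have shown that $\max f/\min f\le e^{8/m}$, so $4/5\le f\le5/4$ for large $m$.

**Step 3: Choosing a candidate.** Let $f_1$ be the marginal of $f$, which also lies in $[4/5,5/4]$. If $p$ is good, select $a$ with probability
$$\frac12+\frac{f_1(b)-f_1(a)}{2f(a,b)}\in[0,1],$$
and select $b$ otherwise. By symmetry, the density of the selected value at $y$, relative to the uniform probability on $I$, is
$$2\int_If(y,b)\Big(\frac12+\frac{f_1(b)-f_1(y)}{2f(y,b)}\Big)\frac{db}{h}=f_1(y)+1-f_1(y)=1 .$$
So the selected value is exactly uniform given $p$ and the unmarked values. In this case, let $\tilde Y$ be the selected value.

If a block has no marked coordinate, or if $p$ is not good, select the first coordinate and let $\tilde Y$ be an independent uniform point of $I$. This happens with probability at most $(m+2)e^{-m^2/20}+me^{-m/2}\le2^{-m/2}$, which proves (a). Overall, $\tilde Y$ is uniform on $I$ and independent of $(\sum_{j\le n}z_j^r)_{r\le m}$.

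**Step 4: Symmetrizing.** Apply the construction after a uniformly random permutation of the $n$ coordinates. The previous conclusions still hold, and $z$ is now exchangeable given $\tilde Y$. In (b), we may therefore replace $\psi$ by its symmetrization. A symmetric polynomial of degree at most $m$ is a function of the first $m$ power sums, which proves (b).

Finally, $\tilde Y$ is either a coordinate of $z$ or a uniform point independent of $z$. On $\mathbb R^n\times I$, the law of $(z,\tilde Y)$ is thus at most $\mathcal N\otimes\mathrm{Unif}(I)+\sum_j\mathrm{Law}(z,z_j)$. Conditioning on $\tilde Y=y$ gives
$$\nu_y\le\mathcal N+h\varphi(y)\sum_j\mathcal N(\cdot\mid z_j=y),$$
and (c) follows from $h\varphi(y)\le1$. ∎

### C.2 From moments to statistical queries

Let $D_v$ be the law of $(X_1,\dots,X_L,\tilde Y)$ when $v^\star=v$. Let $D_0$ be the law under which $\tilde Y$ is uniform on $I$ and independent of the bag. With $(\mathsf h_\alpha)$ the orthonormal Hermite basis of $L^2(\mathcal N)$, define
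$$\chi(\rho)=\sum_{\alpha\ne0}\rho^{|\alpha|}\,\mathbb E\big[\nu_{\tilde Y}(\mathsf h_\alpha)^2\big].$$
The coefficients of this series are nonnegative. By Lemma 9(b), they vanish up to degree $m$.

**Bounding $\chi$.** The laws $\nu_y$ have singular parts, so we smooth them. For $\kappa\in(0,1)$, let $\nu_y^\kappa$ be the law of $\kappa z+\sqrt{1-\kappa^2}\,\xi$, where $z\sim\nu_y$ and $\xi\sim\mathcal N$ are independent. Its density relative to $\mathcal N$ has Hermite coefficients $\kappa^{|\alpha|}\nu_y(\mathsf h_\alpha)$.

By Lemma 9(c), this density is at most $1+\sum_je_y(z_j)$, where $e_y$ is the density of the normal law with mean $\kappa y$ and variance $1-\kappa^2$ relative to the standard one. A Gaussian integral gives
$$\|e_y\|_2^2=\frac{\exp\big(\kappa^2y^2/(1+\kappa^2)\big)}{\sqrt{1-\kappa^4}}\le\frac2{\sqrt{1-\kappa^4}} .$$
Parseval's identity with $\rho=\kappa^2$ now yields, for $0\le\rho<1$,
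$$\chi(\rho)\le\frac{2(n+1)^2}{\sqrt{1-\rho^2}},\qquad\text{and hence}\qquad\chi(1/4)\le2^{-m-1}\chi(1/2)\le2(n+1)^2\,2^{-m}. \tag{4}$$

The inner product $\rho$ of a uniform unit vector with a fixed one has density at most $\sqrt d\,(1-\rho^2)^{(d-3)/2}$. Since $n\le d^{10}$ and $d$ is large,
$$\mathbb E\big[\chi(|\rho|)\mathbf 1\{|\rho|>1/4\}\big]\le4(n+1)^2\sqrt d\,(15/16)^{(d-4)/2}\le2^{-d/25}. \tag{5}$$
In the same way, $\mathbb P(|\rho|>1/4)\le2^{-d/25}$.

**Bounding one query.** Let $D_v^\kappa$ be obtained from $D_v$ by replacing $\nu_y$ with $\nu_y^\kappa$. Its density relative to $D_0$ is $d\nu_y^\kappa/d\mathcal N$ evaluated at $z(v)=(\langle v,X_j\rangle)_{j\le n}$. Under $D_0$, we have $\mathbb E[\mathsf h_\alpha(z(v))\mathsf h_\beta(z(v'))]=\mathbf 1\{\alpha=\beta\}\langle v,v'\rangle^{|\alpha|}$. Therefore
$$\mathbb E_{D_0}\Big[\Big(\frac{dD_v^\kappa}{dD_0}-1\Big)\Big(\frac{dD_{v'}^\kappa}{dD_0}-1\Big)\Big]=\chi(\kappa^2\langle v,v'\rangle)\le\chi(|\langle v,v'\rangle|).$$

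Let $\mathcal S$ be a set of unit vectors with uniform measure $\sigma>0$. Let $D_{\mathcal S}$ and $D_{\mathcal S}^\kappa$ be the averages of $D_v$ and $D_v^\kappa$ over $v\in\mathcal S$. Average the last display over $v,v'\in\mathcal S$, and use Cauchy–Schwarz and (5), to get
$$\|D_{\mathcal S}^\kappa-D_0\|_1^2\le\chi(1/4)+2^{-d/25}/\sigma .$$
As $\kappa\to1$, the measure $D_{\mathcal S}^\kappa$ converges weakly to $D_{\mathcal S}$. The total variation norm is weakly lower semicontinuous, so the same bound holds for $D_{\mathcal S}$.

Put $\tau=2^{-m/200}$. For a query $\psi$ with values in $[-1,1]$, take $\mathcal S=\{v:D_v(\psi)-D_0(\psi)>\tau/2\}$. If $\sigma>0$, then $\tau^2/4\le\chi(1/4)+2^{-d/25}/\sigma$. By (4), $\chi(1/4)\le\tau^2/8$. Since $m\le d$, we conclude that
$$\sigma\le8\tau^{-2}2^{-d/25}\le8\cdot2^{-3d/100}.$$
The same applies to $-\psi$. By Lemma 9(a), replacing $\tilde Y$ with the true label changes the expectation of $\psi$ by at most $2\cdot2^{-m/2}\le\tau/2$. Hence $D_0(\psi)$ is a valid answer for all $v^\star$ outside a set of measure $16\cdot2^{-3d/100}$.

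**Conclusion.** Let the oracle answer $D_0(\psi)$ whenever this is valid, and fix the coins of the algorithm. If all answers are of this form, the queries and the output do not depend on $v^\star$. A union bound over these queries shows that the success probability is at most
$$2^{d/100}\cdot16\cdot2^{-3d/100}+2^{-d/25}\le2^{-d/100}.$$
Averaging over the coins completes the proof. ∎

## D Further discussion of related models

**Self-selection and mixtures of experts.** Concatenating a bag turns our task into a regression problem with $L$ linear experts and a hidden gate. In self-selection with an unobserved index, the gate is the maximum of the outcomes (Cherapanamjeri et al., 2023), and Zhou (2026) gives a polynomial-time algorithm for that rule. Makkuva et al. (2019) treat Gaussian inputs and a linear softmax gate orthogonal to the experts. These models allow correlated experts and constant noise, which ours does not. In exchange, we assume no parametric form for the gate or for the inputs.

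**List-decodable regression.** Karmalkar et al. (2019) and Raghavendra and Yau (2020) handle a fraction $1/L$ of well-behaved inliers among arbitrary outliers in time $d^{\mathrm{poly}(L)}$. Diakonikolas et al. (2021) show that such a cost is needed for statistical query algorithms. Theorem 3 avoids it through the balance in Lemma 1. Theorem 6 shows that hardness returns without this balance, even though all covariates are i.i.d. Gaussian.

**Learning from mismatched pairs.** Subtracting the loss of independently paired inputs and labels also appears in peer losses for noisy classification (Liu and Guo, 2020). Our term $c\mu_j$ plays a similar role. The right coefficient here is set by the label of a bag with one instance removed. That label is never observed, which is why we search over cells and over $c$.

**Learning attention.** Chen and Li (2024) learn softmax attention layers under uniform Boolean inputs and non-degeneracy conditions, and ask which assumptions are needed even for one head. Corollary 5 concerns a different regime, with hard attention, an independent query and continuously distributed values. In that regime, the only condition on the attention matrix is that ties have probability zero.
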